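\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Energy Matters: A Note on Non-asymptotic Convergence of\\ Saddle Point Dynamics without Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{liang2019} proved that Optimistic Mirror Descent (OMD), the Predictive Method (PM), Implicit Updates (IU) and Consensus Optimization (CO) converge exponentially fast on nonsingular bi-linear games, with explicit learning rates and iteration counts. The difficult case is OMD, whose update involves two consecutive iterates. We give a proof of a few lines, based on an exact identity for a quadratic energy. It uses no diagonalization, characteristic roots or matrix square roots, and it never solves the recurrence. It gives the original theorem with a smaller constant, together with the optimal contraction factor, previously obtained by spectral analysis. The guarantees for PM, IU and CO, and for Simultaneous Gradient Ascent (SGA) near a stable equilibrium, each follow from expanding one square. We include them, so that every convergence theorem of Liang and Stokes is proved here at full strength.
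\end{abstract}

\section{Introduction}

This note concerns the speed at which gradient-based dynamics approach a saddle point of a smooth zero-sum game
\[
\min_{\theta\in\mathbb{R}^p}\max_{\omega\in\mathbb{R}^q} U(\theta,\omega),
\]
a question that arises in the training of Generative Adversarial Networks \citep{goodfellow2014}. Write $z=(\theta,\omega)$ and $V(z)=(\nabla_\theta U(z),-\nabla_\omega U(z))$. The basic algorithm is \textit{Simultaneous Gradient Ascent} (SGA),
\begin{equation}\label{e:sga}
z_{t+1}=z_t-\eta V(z_t).
\end{equation}
It converges near a strongly convex-concave equilibrium, but spirals outward on a nonsingular bi-linear game $U=\theta^TC\omega$. \citet{liang2019} quantified the first behavior, and showed that four modifications of SGA converge exponentially fast in the second setting. Three of these are one-step recurrences. The fourth, \textit{Optimistic Mirror Descent} (OMD), is a two-step recurrence and takes most of the work. Liang and Stokes factor it using a matrix square root and solve it in closed form.

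Later treatments of OMD on bi-linear games are of two kinds. The first is spectral. \citet{zhang2020} and \citet{anagnostides2020} read stability and asymptotic rates from characteristic polynomials, and \citet{xue2026} reduce the problem to scalar games through the real Schur form. The optimal rate with an explicit prefactor is due to \citet{demontbrun2022}, who control the angles between complex eigenspaces. The second kind uses inner product estimates of the sort available for monotone operators. These lose constants in the exponent: \citet{mokhtari2020} use a much smaller learning rate than Liang and Stokes, and \citet{azizian2020} obtain a slower contraction. Neither bound gives the original iteration count.

We show that a short inner product argument can lose nothing in the exponent. The note has two parts.
\begin{itemize}
\item \textbf{Two-step dynamics: one identity.} \quad For OMD we exhibit an energy $E_t$ such that $E_{t+1}$ equals $\frac12E_t$ plus a single cross term. Bounding that term finishes the proof. To our knowledge this argument is new. The rate it produces is known, and Remark~\ref{r:origin} describes the ideas it draws on.
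\item \textbf{One-step dynamics: one square.} \quad For SGA, PM, CO and IU, the squared distance to the equilibrium already contracts, and classical estimates give the constants of Liang and Stokes directly. We claim no novelty for this part.
\end{itemize}

Section~\ref{s:stable} states the result for stable equilibria. Section~\ref{s:unstable} states the results for bi-linear games and compares the OMD argument with earlier ones. Appendix~\ref{s:proofs} contains all proofs, none of which relies on a cited result. Throughout, $\|\cdot\|$ is the Euclidean norm, $r,\epsilon>0$, and $t,T$ are nonnegative integers.

\section{Stable Case: Local Contraction}\label{s:stable}

Let $\mathbb{B}$ be the ball of radius $r$ around a point $z_*$ with $V(z_*)=0$. The Jacobian of $V$ is
\[
M_z=\begin{bmatrix}A_z&C_z\\-C_z^T&B_z\end{bmatrix},
\qquad A_z=\nabla_{\theta\theta}U(z),\quad B_z=-\nabla_{\omega\omega}U(z),\quad C_z=\nabla_{\theta\omega}U(z).
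\]

\begin{asmp}[Local Strong Convexity-Concavity]\label{a:stable}
On $\mathbb{B}$, the function $U$ is twice continuously differentiable, $A_z\succ0$ and $B_z\succ0$.
\end{asmp}

Following \citet{liang2019}, whose matrix $F_{\theta,\omega}$ is $M_zM_z^T$, set
\[
\alpha=\min_{z\in\mathbb{B}}\lambda_{\min}\big(\diag(A_z^2,B_z^2)\big),
\qquad
\beta=\max_{z\in\mathbb{B}}\lambda_{\max}(M_zM_z^T).
\]

\begin{thm}[Exponential Convergence: SGA]\label{t:sga}
Under Assumption~\ref{a:stable}, run \eqref{e:sga} from $z_0\in\mathbb{B}$ with $\eta=\sqrt\alpha/\beta$. Then $\|z_T-z_*\|\le\epsilon$ whenever
\[
T\ge T_{\rm SGA}:=\left\lceil 2\frac{\beta}{\alpha}\log\frac r\epsilon\right\rceil .
\]
\end{thm}

This is the standard contraction estimate for a strongly monotone Lipschitz map, which goes back to \citet{zarantonello1960}. We prove that estimate as Lemma~\ref{l:step} and use it again for PM and CO.

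\section{Unstable Case: Bi-Linear Games}\label{s:unstable}

In this section $U(\theta,\omega)=\theta^TC\omega$, where $p=q$ and $C$ has full rank. Put
\[
\mu=\lambda_{\min}(CC^T),\qquad L=\lambda_{\max}(CC^T),\qquad \kappa=L/\mu,
\qquad J=\begin{bmatrix}0&C\\-C^T&0\end{bmatrix}.
\]
Then $V(z)=Jz$, the equilibrium is the origin, and $J^TJ=\diag(CC^T,C^TC)$. All that we use about the game is
\begin{equation}\label{e:J}
J^T=-J,\qquad \mu I\preceq J^TJ\preceq LI .
\end{equation}
Liang and Stokes summarize their result as follows. Theorems~\ref{t:omd}--\ref{t:co} give its precise form, and are numbered as in their paper.

\begin{thm}[Informal: Unstable Case]
On a nonsingular bi-linear game, the last iterates of OMD, PM, IU and CO approach the equilibrium at an exponential rate.
\end{thm}

\subsection{Optimistic Mirror Descent}

Starting from arbitrary $z_0$ and $z_1$, OMD \citep{popov1980,rakhlin2013,daskalakis2018} iterates
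\begin{equation}\label{e:omd}
z_{t+2}=z_{t+1}-2\eta V(z_{t+1})+\eta V(z_t).
\end{equation}

\begin{thm}[Exponential Convergence: OMD]\label{t:omd}
Let $0<\eta<1/(2\sqrt L)$ and $k=\sqrt{\frac14-\eta^2\mu}$. The iterates of \eqref{e:omd} satisfy
\begin{equation}\label{e:rate}
\big(\tfrac14-\eta^2L\big)\,\|z_t\|^2\le\big(\tfrac12+k\big)^t\,\big(\|z_0\|^2+2\|z_1\|^2\big).
\end{equation}
In particular, if $\eta=1/(2\sqrt{2L})$ and $\|z_0\|,\|z_1\|\le r$, then $\|z_T\|\le\sqrt{24}\,r\,e^{-T/(16\kappa)}$. Hence $\|z_T\|\le\epsilon$ whenever
\[
T\ge T_{\rm OMD}:=\left\lceil16\kappa\log\frac{4\sqrt2\,r}{\epsilon}\right\rceil .
\]
\end{thm}

The last assertion is the theorem of Liang and Stokes. The factor $\frac12+k$ for the squared norm agrees with Theorem~2.4 of \citet{demontbrun2022}, who show that it cannot be improved.

The idea is to complete the square in the recurrence and then leave it unfactored. With $P=\frac12I-\eta J$ and $K=\frac14I-\eta^2J^TJ$, equation \eqref{e:omd} reads
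\[
z_{t+2}-2Pz_{t+1}+P^2z_t=Kz_t .
\]
This suggests treating $v_t=z_{t+1}-Pz_t$ as a velocity and $E_t=\|v_t\|^2+\ip{z_t}{Kz_t}$ as an energy. Skew-symmetry of $J$ then gives
\[
E_{t+1}=\tfrac12E_t+2\ip{v_t}{Kz_t},
\]
and the last term is at most $kE_t$.

\begin{remark}[Steps removed]
The proof of \citet{liang2019} has five stages. It constructs two matrix roots $R_1,R_2$ of the recurrence, proves by a singular value decomposition that they commute, solves for $(R_1-R_2)z_t$, computes the singular values of each root, and bounds $R_1-R_2$ from below. Diagonalizing $J$ first makes commutation automatic, at the price of the spectral theorem for skew-symmetric matrices. One still has to find two complex roots, bound their moduli, and solve the recurrence to obtain a prefactor. Our proof has none of these stages. Its only matrices are polynomials in $J$, and it tracks a single nonnegative number that contracts at every step.
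\end{remark}

\begin{remark}[Origin of the energy]\label{r:origin}
The roots of Liang and Stokes are $R_{1,2}=P\pm K^{1/2}$. By the parallelogram law, $E_t$ is the average of their two squared residuals $\|z_{t+1}-R_iz_t\|^2$. Our observation is that this average contains no square root and can be propagated without reference to either residual. Expanding the definition also gives
\[
E_t=\tfrac12\|z_{t+1}\|^2+\tfrac12\|z_{t+1}-z_t\|^2+2\eta\ip{z_{t+1}}{Jz_t}.
\]
This is the potential of \citet{malitsky2020}, specialized to $J$, with the coefficient of $\|z_{t+1}\|^2$ lowered from $1$ to $\frac12$. In the variables $z_t$ and $2z_{t+1}-z_t$, it has the form of the classical energy of the leapfrog scheme; see \citet{richtmyer1967} for the energy method. The proof uses none of these connections.
\end{remark}

\subsection{Predictive Methods}

Liang and Stokes adapt the predictive method of \citet{yadav2018} to simultaneous updates. For a fixed $\gamma>0$, their scheme is
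\begin{equation}\label{e:pm}
z_{t+1/2}=z_t-\gamma V(z_t),\qquad z_{t+1}=z_t-\eta V(z_{t+1/2}),
\end{equation}
which is the extragradient method \citep{korpelevich1976} with two step sizes.

\begin{thm}[Exponential Convergence: PM]\label{t:pm}
Run \eqref{e:pm} from $\|z_0\|\le r$ with $\eta=\gamma\mu/(L+\gamma^2L^2)$. Then $\|z_T\|\le\epsilon$ whenever
\[
T\ge T_{\rm PM}:=\left\lceil2\,\frac{L+\gamma^2L^2}{\gamma^2\mu^2}\log\frac r\epsilon\right\rceil .
\]
\end{thm}

\subsection{Implicit Updates}

Evaluating the vector field at the new point gives the proximal point method,
\begin{equation}\label{e:iu}
z_{t+1}=z_t-\eta V(z_{t+1}).
\end{equation}
Its contraction is classical \citep{rockafellar1976,mokhtari2020}. Here it amounts to the Pythagorean theorem.

\begin{thm}[Exponential Convergence: IU]\label{t:iu}
Run \eqref{e:iu} from $\|z_0\|\le r$ with $\eta=1/\sqrt L$. Then $\|z_T\|\le\epsilon$ whenever
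\[
T\ge T_{\rm IU}:=\left\lceil(2+\sqrt2)\,\kappa\log\frac r\epsilon\right\rceil .
\]
\end{thm}

\subsection{Consensus Optimization}

The method of \citet{mescheder2017} adds a descent step on $R(z)=\frac12\|V(z)\|^2$:
\begin{equation}\label{e:co}
z_{t+1}=z_t-\eta\big[V(z_t)+\gamma\nabla R(z_t)\big].
\end{equation}
As Liang and Stokes noticed, it coincides with PM on bi-linear games.

\begin{thm}[Exponential Convergence: CO]\label{t:co}
Theorem~\ref{t:pm} holds with \eqref{e:co} in place of \eqref{e:pm}.
\end{thm}

\section{Conclusions and Future Work}

All the convergence guarantees of \citet{liang2019} follow from expanding squared norms. For OMD, the right norm lives on pairs of consecutive iterates, and one expansion gives both the optimal rate and an explicit prefactor.

Our energy is positive definite exactly when $\eta<1/(2\sqrt L)$. This range contains the learning rate of Liang and Stokes, but spectral analysis shows convergence for all $\eta<1/\sqrt{3L}$ \citep{anagnostides2020,demontbrun2022}. It would be interesting to cover that whole range with an equally short argument, or to find a counterpart of the identity for nonlinear games.

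\appendix
\section{Technical Proofs}\label{s:proofs}

The following classical lemma serves SGA, PM and CO. The proofs for OMD and IU do not use it.

\begin{lem}\label{l:step}
Let $a,b>0$. Suppose that $\ip{h}{G(h)}\ge a\|h\|^2$ and $\|G(h)\|^2\le b\|h\|^2$ on the ball of radius $r$ around $0$. If $h_0$ lies in this ball and $h_{t+1}=h_t-\frac abG(h_t)$, then $\|h_T\|\le r\,e^{-Ta^2/(2b)}$.
\end{lem}

\begin{proof}
For $h$ in the ball,
\[
\big\|h-\tfrac abG(h)\big\|^2
=\|h\|^2-\tfrac{2a}{b}\ip{h}{G(h)}+\tfrac{a^2}{b^2}\|G(h)\|^2
\le\big(1-\tfrac{a^2}{b}\big)\|h\|^2\le e^{-a^2/b}\|h\|^2 .
\]
So the iterates stay in the ball, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sga}]
For $z\in\mathbb{B}$, the symmetric part of $M_z$ is $\diag(A_z,B_z)\succeq\sqrt\alpha\,I$, and $\|M_z\|_{\rm op}\le\sqrt\beta$. Hence
\[
G(h):=V(z_*+h)=\int_0^1M_{z_*+sh}\,h\,ds
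\]
satisfies the hypotheses of Lemma~\ref{l:step} with $a=\sqrt\alpha$ and $b=\beta$. Apply the lemma to $h_t=z_t-z_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:omd}]
Let $P=\frac12I-\eta J$ and $K=\frac14I+\eta^2J^2=P^2+\eta J$. These matrices commute. By \eqref{e:J}, $K$ is symmetric and
\[
P+P^T=I,\qquad P^TP+K=\tfrac12I,\qquad 0\prec\big(\tfrac14-\eta^2L\big)I\preceq K\preceq k^2I .
\]
Put $v_t=z_{t+1}-Pz_t$ and $E_t=\|v_t\|^2+\ip{z_t}{Kz_t}$. Fix $t$ and write $z,v$ for $z_t,v_t$. The update \eqref{e:omd} is $z_{t+2}=2Pz_{t+1}+\eta Jz$, so
\[
z_{t+1}=Pz+v,\qquad v_{t+1}=Pz_{t+1}+\eta Jz=Pv+Kz .
\]
Therefore
\begin{align*}
E_{t+1}&=\|Pv+Kz\|^2+\ip{Pz+v}{K(Pz+v)}\\
&=\ip{v}{(P^TP+K)v}+\ip{z}{(P^TP+K)Kz}+2\ip{v}{(P^T+P)Kz}\\
&=\tfrac12E_t+2\ip{v}{Kz}.
\end{align*}
The last term is at most $kE_t$, because $k>0$ and
\[
0\le\ip{v-kz}{K(v-kz)}\le k^2E_t-2k\ip{v}{Kz}.
\]
Thus $E_t\le(\frac12+k)^tE_0$. This proves \eqref{e:rate}, since $E_t\ge(\frac14-\eta^2L)\|z_t\|^2$ and
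\[
E_0\le2\|z_1\|^2+2\|Pz_0\|^2+2\ip{z_0}{Kz_0}=2\|z_1\|^2+\|z_0\|^2 .
\]
Finally, take $\eta^2=1/(8L)$. Then $\frac14-\eta^2L=\frac18$, and $k\le\frac12-\eta^2\mu$ (square both sides), so $\frac12+k\le e^{-1/(8\kappa)}$. Hence \eqref{e:rate} gives $\|z_T\|^2\le24r^2e^{-T/(8\kappa)}$. For $T\ge T_{\rm OMD}$ this is at most $\frac{24}{32}\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:pm} and~\ref{t:co}]
Since $\nabla R(z)=J^TJz=-J^2z$, both \eqref{e:pm} and \eqref{e:co} read $z_{t+1}=z_t-\eta G(z_t)$ with $G(z)=J(z-\gamma Jz)$. By \eqref{e:J} we have $\ip{z}{Jz}=0$, and so
\[
\ip{z}{G(z)}=\gamma\|Jz\|^2\ge\gamma\mu\|z\|^2,
\qquad
\|G(z)\|^2\le L\big(\|z\|^2+\gamma^2\|Jz\|^2\big)\le(L+\gamma^2L^2)\|z\|^2 .
\]
Apply Lemma~\ref{l:step} with $a=\gamma\mu$ and $b=L+\gamma^2L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iu}]
With $\eta^2=1/L$, every $z$ satisfies
\[
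\|(I+\eta J)z\|^2=\|z\|^2+\eta^2\|Jz\|^2\ge(1+1/\kappa)\|z\|^2\ge2^{1/\kappa}\|z\|^2,
\]
because $2^x\le1+x$ on $[0,1]$. So the update $(I+\eta J)z_{t+1}=z_t$ is well defined, and $\|z_T\|\le2^{-T/(2\kappa)}r$. The claim follows from $2/\log2<3<2+\sqrt2$.
\end{proof}

\end{document}
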